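# Nominal NMPC Is Polynomially Suboptimal for Holding a Car at Its Goal over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear model predictive control (NMPC) that re-solves the noise-free problem over the whole remaining horizon is the usual benchmark for perturbation feedback. For smooth problems on a fixed horizon it is within $O(\epsilon^4)$ of optimal, where $\epsilon$ is the noise level. We show that on long horizons it need not be within any constant factor of optimal. The task is to hold a kinematic car with $k\ge0$ trailers at its goal, with quadratic running cost, small additive noise in every state, and no constraints or terminal cost. Put $m=k+3$. For any fixed sampling period at most $1$ and any horizon $1/\epsilon\le T\le e^{1/\epsilon}$, NMPC pays at least $c\,\epsilon^{\alpha}T$, with an explicit $\alpha<2m/(2m-1)$. A policy that re-plans only after a cost overrun, and does not know $\epsilon$, pays $O(\epsilon^{2m/(2m-1)}T)$. The exponent gap proved for the car is small. For the nonholonomic integrator, on the same horizons, we find the exact order: NMPC pays $\Theta(\epsilon^{8/7}T)$ however fast it samples, while the cost-triggered policy pays $O(\epsilon^{4/3}T)$.

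## I. INTRODUCTION

A robot that plans with a noise-free model must decide how often to plan again. NMPC does so at every sampling instant. The T-PFC method of Parunandi and Chakravorty [1] keeps its plan until the incurred cost strays from the nominal cost. Their analysis compares T-PFC with the deterministic optimal law that NMPC implements, and compares that law with the stochastic optimum through Fleming's $O(\epsilon^4)$ estimate [2]. They close by asking whether NMPC is necessary. We show that when their ground vehicles must stay at the goal for a long time, NMPC is polynomially more expensive than a policy built on their own re-planning rule.

This paper makes three contributions, all for the unconstrained quadratic regulation problem of Section III with small $\epsilon$:

(a) a lower bound on the cost of NMPC for a car with any number of trailers;

(b) a smaller upper bound for cost-triggered re-planning, valid for every fixed threshold;

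(c) matching upper and lower bounds for NMPC on the nonholonomic integrator.

**Table I.** Expected cost per unit time for $1/\epsilon\le T\le e^{1/\epsilon}$.

| Robot | NMPC | Cost-triggered policy |
|---|---|---|
| Car | $\ge c\,\epsilon^{166/139}$ | $\le C\epsilon^{6/5}$ |
| Car with two trailers | $\ge c\,\epsilon^{438/395}$ | $\le C\epsilon^{10/9}$ |
| Nonholonomic integrator | $\asymp\epsilon^{8/7}$ | $\le C\epsilon^{4/3}$ |

## II. RELATED WORK

Fleming [2] proved fourth-order near-optimality of the deterministic law in regions where the value function is regular. Mohamed et al. [3] carried this to shrinking-horizon MPC, and Messerer et al. [4] proved it for smooth unconstrained problems in discrete time. These results fix the horizon as the noise vanishes. Mohamed, Chakravorty and Shell [5] studied cost-triggered re-planning experimentally, with MPC as the reference to be matched.

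Quadratic costs are known to cause trouble for nonholonomic MPC. Müller and Worthmann [6] showed that a mobile robot can stall short of its goal for every fixed prediction horizon. Coron, Grüne and Worthmann [7] repair this with homogeneous costs. That failure occurs without noise, and the controller does too little. In ours the horizon is long, and the controller does too much. We know of no earlier small-noise lower bound for full-horizon NMPC on these robots.

Several tools are borrowed. We use the chained form of the trailer system [8] and the dilations of sub-Riemannian geometry [9]. Bounding a value function from above by deforming an optimal path is the standard route to semiconcavity [10]. The balance between waiting and correcting in Section V is familiar from impulse control [11], and the trigger acts like the rent-or-buy rule of online algorithms [12].

## III. PROBLEM FORMULATION AND PRELIMINARIES

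### A. System description

We use the stochastic differential equation that [1] discretizes, with zero drift and started at the goal:
$$dX=g(X)u\,dt+\epsilon\,dW,\qquad X_0=0.$$
Here $W$ is a standard Brownian motion of the same dimension as $X$.

The *car with $k$ trailers* has state $(p_1,p_2,\phi,\theta_0,\dots,\theta_k)$, link length $d$, and noise-free dynamics
$$\dot p_1=u_1\cos\theta_0,\quad \dot p_2=u_1\sin\theta_0,\quad \dot\phi=u_2,\quad \dot\theta_0=\frac{u_1}{d}\tan\phi,$$
$$\dot\theta_i=\frac{u_1}{d}\sin(\theta_{i-1}-\theta_i)\prod_{1\le l<i}\cos(\theta_{l-1}-\theta_l),\qquad 1\le i\le k.$$
For $|\phi|>\pi/4$, continue the tangent as any smooth bounded function with bounded derivative. The cases $k=0,2$ are the ground vehicles of [1]. We put $m=k+3$.

The *nonholonomic integrator* has state $(x,z)\in\mathbb R^2\times\mathbb R$, with $\dot x=u$ and $\dot z=x\wedge u=x_1u_2-x_2u_1$. For it we put $m=2$.

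### B. Stochastic optimal control problem

The cost of a policy is
$$J=\mathbb E\int_0^T\ell\,dt,\qquad \ell=\tfrac12(|X|^2+|u|^2).$$
Let $J^*$ be the infimum over nonanticipating policies. Let $V_H$ be the optimal noise-free cost over a horizon $H$, with free endpoint. Minimizers exist by the direct method.

NMPC has a sampling period $h\in(0,1]$, of which $T$ is a multiple. At time $t_n=nh$ it finds a global minimizer for $V_{T-t_n}(X_{t_n})$ and applies that control for time $h$. Ties are broken by any measurable rule. This is Algorithm 2 of [1] with zero terminal cost. We call the planned path on $[t_n,t_{n+1}]$ the *nominal path of step $n$*.

Positive constants $c,C$ may change between lines and never depend on $\epsilon$ or $T$.

### C. Definitions

**Lemma 1.** *Near the goal, the car with $k$ trailers has smooth coordinates $q=(x,z)$, with $x=(x_1,x_2)$ and $z=(z_2,\dots,z_m)$, and an invertible change of input $u\mapsto v$, such that*
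$$\dot x=v,\qquad \dot z_j=x_1^{\,j-2}x_2v_1,\tag{1}$$
$$\ell=\tfrac12(|x|^2+|v|^2)+Q(z)+e_0(q)+v^\top e_1(q)v.\tag{2}$$
*Here $Q$ is a positive definite quadratic form, and $e_0=O(|q|^3)$ and $e_1=O(|q|)$ are smooth.*

The proof is in the Appendix. Call $\frac12\int(|x|^2+|v|^2)$ the *planar cost*. The dilation $\delta_a(x,z)=(ax,a^2z_2,\dots,a^mz_m)$ maps paths of (1) to paths of (1), and multiplies planar cost by $a^2$. Define
$$N'(q)=|x|+\sum_{j<m}|z_j|^{1/j},\qquad N(q)=N'(q)+|z_m|^{1/m}.$$
Let $U(q)$ be the infimum of planar costs of paths from $q$ to $0$, of any finite duration. By dilation and the symmetry $(x_2,z)\mapsto(-x_2,-z)$,
$$\Phi(q):=U(0,\dots,0,z_m)=\kappa|z_m|^{2/m}$$
for a constant $\kappa$. We will study $D_H=V_H-\Phi$.

Let $I$ be an interval whose length and distance from $0$ are comparable to $r$. By scaling, there are smooth $\psi_2,\dots,\psi_m$ supported inside $I$ with
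$$\int\psi_j(s)s^{i-2}ds=\mathbf 1_{i=j}\ \ (2\le i\le m),\qquad |\psi_j|\le Cr^{1-j},\qquad |\psi_j'|\le Cr^{-j}.\tag{3}$$

To steer $q$ to $0$, take $r=N(q)$ and move $x$ straight to $0$. Then sweep $x_1$ across $I$ with $x_2=-\sum_jz_j\psi_j(x_1)$, and return with $x_2=0$. This can be done in unit time with planar cost at most $CN(q)^2$. Paths are reversible, and $z$ is absent from the right side of (1). So $q$ and $(0,\dots,0,z_m)$ can be joined at planar cost $CN'(q)^2$. Hence
$$U\le CN^2,\qquad |U-\Phi|\le CN'^2.\tag{4}$$

## IV. A LOWER BOUND FOR NMPC

**Theorem 1.** *Consider the car with $k\ge0$ trailers. Fix $h\in(0,1]$ and put $\nu=1/(2m+1)$. For all sufficiently small $\epsilon$ and all $T\ge1/\epsilon$,*
$$J^{\rm NMPC}\ge c\,\epsilon^{\alpha}T,\qquad \alpha=\frac{8m-2\nu}{8m-4-\nu}<\frac{2m}{2m-1}.$$

Removing a small sideways error $z_m$ costs about $|z_m|^{2/m}$. The planner expects no further noise, so it regards the error as permanent and removes it, although waiting would be cheaper. The difficulty is that a plan may start very slowly. NMPC could conceivably keep switching among nearly tied maneuvers, and so wait by accident. We rule this out in three stages.

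- *Scaling:* noise has almost no systematic upward effect on $D_H$.
- *Step A:* during a cheap time window, the robot stays close to the $z_m$ axis.
- *Step B:* $D_H$ then falls by more than its own size allows, so the window cannot be cheap.

**Proposition 1 (Scaling).** *There are $\eta_0,r_0>0$ with the following property. Suppose that $r=|z_m|^{1/m}\in(0,r_0]$, that $N'(q)\le\eta_0r$, and that $H\ge r^{1-2m+\nu}$. Then*
$$|D_H(q)|\le Cr^{2-m+\nu}|q|.\tag{5}$$
*There is also a measurable vector $\pi(H,q)$, with $|\pi|\le Cr^{2-2m+\nu}|q|$, such that for all $|\xi|\le r^{2m-2}$,*
$$D_H(q+\xi)\le D_H(q)+\pi\cdot\xi+C\big(|\xi|r^{2-2m}+|\xi|^2r^{2-4m+\nu}\big)|q|^2.\tag{6}$$

The proof is in the Appendix. The gain $r^\nu$ comes from dilating an optimal plan, which changes its cost almost exactly as it changes $\Phi$. All powers of $r$ on the right of (5) and (6) are negative, so $r$ may be replaced there by any smaller number.

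**Step A.** From now on define $r$ by $\epsilon^2=r^{4m-2-\nu/2}$, and put $\omega=\log(1/\epsilon)$. Let $L$ be a multiple of $h$ within $1$ of $r^{2-2m+\nu/2}$. Then $\epsilon\sqrt L\asymp r^m$.

Fix a window of length $4L$ in $[0,T/2]$ that begins at a sampling time. Condition on the past, and restart the clock and $W$ there. Every remaining horizon in the window is at least $1/(2\epsilon)\ge r^{1-2m+\nu}$.

For step $n$, let $\ell_n$ be the nominal cost, $q_n$ the initial state and $q_n^+$ the nominal final state. All three are known when the step begins. Since $g$ is bounded, the nominal path has norm at most $C\sqrt{\ell_n}$ throughout the step. Let $A$ be the Jacobian of $X\mapsto q$ at $0$.

Let $\pi_n$ be the vector of Proposition 1 at $q_n^+$, provided that the proposition applies there, that $|z_m|\ge r^m$, and that $\sum_{l\le n}\ell_l\le r^2$. Otherwise put $\pi_n=0$. The martingale $M$ with increments $\pi_n\cdot\epsilon A\,\Delta W_n$ has variance at most
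$$C\epsilon^2r^{4-4m+2\nu}r^2=Cr^{4+3\nu/2}.$$

Let $\sigma$ be the initial sign of $z_m$, with $\sigma=1$ if it is zero or undefined. Let $G$ be the event that:

1. $W$ oscillates by at most $\omega$ in each step;
2. $|\epsilon W|\le Kr^m$ throughout, and the $z_m$ component of $\sigma\epsilon AW$ is at least $3r^m$ on $[L,4L]$;
3. $\max|M|\le\omega r^{2+3\nu/4}$.

Conditions 1 and 3 have probability $1-o(1)$, by Gaussian tails and Doob's inequality. For a large constant $K$, condition 2 has probability bounded below, by Brownian scaling. Thus $\mathbb P(G)\ge c$.

We claim that on $G$ the window costs at least $\eta r^2$, for a small constant $\eta$. Suppose it costs less.

Gronwall's inequality keeps the true path within $C\epsilon\omega$ of the nominal path in each step. Hence $\sum\ell_n\le3\eta r^2$, and all these paths stay within $C\sqrt\eta\,r$ of the goal. Moreover,
$$\xi_n:=q_{n+1}-q_n^+=\epsilon A\,\Delta W_n+O\big(\epsilon\omega(\sqrt{\ell_n}+\epsilon\omega)\big).\tag{7}$$
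By Cauchy–Schwarz the error terms sum to $o(r^m)$. By (1), the nominal motions change $z_j$ by at most $C\eta^{j/2}r^j$ in total.

Each quarter of the window contains a sampling time at which
$$|q|\le Cr/\sqrt L\le Cr^{m-\nu/4}.\tag{8}$$
These facts and condition 2 show that, for small $\eta$, every nominal path after time $L$ satisfies
$$N'\le\eta_0r,\qquad |z_m|\ge r^m.$$
So Proposition 1 applies along those paths, and $\ell_n\ge cr^{2m}$.

**Step B.** Consider a step after time $L$. Along its nominal path, $V$ falls by exactly $\ell_n$. By (1), $\Phi$ changes by at most
$$Cr^{2-m}(\sqrt\eta\,r)^{m-2}\ell_n\le\ell_n/4,$$
since $m\ge3$.

Now apply (6) with $\xi=\xi_n$. This is allowed because $|\xi_n|\le C\epsilon\omega\le r^{2m-2}$. The remainder is at most
$$C\big(\omega r^{1-\nu/4}+\omega^2r^{\nu/2}\big)\ell_n=o(\ell_n).$$
The error in (7), multiplied by $\pi_n$, is also $o(\ell_n)$. Write $D_n$ for $D$ at $q_n$, with the horizon then remaining. We obtain
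$$D_{n+1}-D_n\le-\tfrac12\ell_n+M_{n+1}-M_n.$$

Sum this from a time satisfying (8) in the second quarter to such a time in the fourth. At both ends, (5) gives $|D|\le Cr^{2+3\nu/4}$. Therefore
$$c\,r^{2+\nu/2}\le\sum\ell_n\le C\omega r^{2+3\nu/4},$$
which is false for small $\epsilon$. This proves the claim.

Each window thus has expected cost at least $cr^2$. There are at least $cT/L$ disjoint windows, so
$$J^{\rm NMPC}\ge cTr^{2m-\nu/2}=c\,\epsilon^\alpha T.\qquad\blacksquare$$

## V. COST-TRIGGERED RE-PLANNING

This section gives the policy against which NMPC is compared. It uses a cost-fraction rule like that of [1], and it needs no feedback gain.

### A. Nominal trajectory design

Fix a small radius $r_1$. From a state with $|X|\le r_1$, the nominal plan is a least-cost transfer to the goal in unit time, followed by rest. Its cost satisfies
$$\bar J\le C|X|^{2/m}.\tag{9}$$
For the car this follows from the construction after (3). For the integrator, move $x$ straight to $0$ and then trace a circle of area $|z|/2$.

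### B. Re-planning rule

**Algorithm 1.** Fix $c_{th}>0$ and put $\tau_0=0$. At time $\tau_i$:

1. If $|X_{\tau_i}|>r_1$, set $u=0$ for good.
2. Otherwise compute the nominal plan, with cost $\bar J_i$, and apply its control.
3. Let $\tau_{i+1}$ be the first time $t\ge\tau_i+1$ at which the cost incurred since $\tau_i$ is at least $(1+c_{th})\bar J_i$.

The algorithm uses neither $\epsilon$ nor $T$. Put $\lambda=\epsilon^{2m/(2m-1)}$ and $T_*=\lambda/\epsilon^2$.

**Theorem 2.** *For either robot, any fixed $c_{th}>0$, sufficiently small $\epsilon$ and $T_*\le T\le e^{1/\epsilon}$, Algorithm 1 has cost $J^{\rm trig}\le C\lambda T$.*

*Proof.* Consider the cycles that start before $T$, and put $L_i=\tau_{i+1}-\tau_i$. Let
$$\omega_i(t)=\sup_{s\le t}|W_{\tau_i+s}-W_{\tau_i}|.$$
By Gronwall's inequality, $X$ is within $C\epsilon\,\omega_i(t)$ of the nominal path at time $\tau_i+t$. So the cost $R_i(t)$ incurred in the cycle by then satisfies
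$$\sqrt{R_i(t)}\le\sqrt{\bar J_i}+C\epsilon\sqrt t\,\omega_i(t).\tag{10}$$
A whole cycle therefore costs at most $C(\bar J_i+\epsilon^2\omega_i(1)^2)$. There are at most $T+1$ cycles, so the second terms contribute $O(\epsilon^2T)$. It remains to bound $\mathbb E\sum\bar J_i$. Note that $\lambda^{1/m}=\lambda T_*=\epsilon^2T_*^2$.

*Cycles with $|X_{\tau_i}|^2\ge\lambda$.* Here (9) gives $\bar J_i\le CT_*|X_{\tau_i}|^2$. Also $|X_{\tau_i}|\le C\epsilon\,\omega_{i-1}(L_{i-1})$. Doob's inequality at stopping times gives $\mathbb E\sum|X_{\tau_i}|^2\le C\epsilon^2T$. These cycles contribute at most $C\lambda T$.

*Cycles with $|X_{\tau_i}|^2<\lambda$.* Here $\bar J_i\le C\epsilon^2T_*^2$. Put $s_i=c\sqrt{\bar J_i}/\epsilon$, which is at most $CT_*$. For small $c$, (10) shows that $L_i\ge s_i$ with conditional probability at least $1/2$. Thus
$$\bar J_i\le C\lambda s_i\le C\lambda\,\mathbb E[\min(L_i,CT_*)\mid\mathcal F_{\tau_i}].$$
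These cycles contribute at most $C\lambda(T+T_*)$.

*Switching off.* Choose a constant $L_0\ge1$ with $r_1^2L_0/8>(1+c_{th})\sup\bar J$. Except on an event of probability $CTe^{-c/\epsilon^2}$, the process $\epsilon W$ oscillates by less than a given small constant on every interval of length $L_0$. Then each transfer ends within $r_1/2$ of the goal. Drifting on to radius $r_1$ takes longer than $L_0$, so the trigger fires first.

On the exceptional event, $|X|\le C\epsilon\sup_{[0,T]}|W|$ after switching off. By Cauchy–Schwarz this adds $o(\lambda)$ when $T\le e^{1/\epsilon}$. $\blacksquare$

## VI. EXAMPLE APPLICATIONS AND RESULTS

### A. Car-like robot, with and without trailers

Since $J^*\le J^{\rm trig}$, Theorems 1 and 2 give
$$J^{\rm NMPC}/J^*\ge c\,\epsilon^{-\gamma},\qquad \gamma=\frac{2m}{2m-1}-\alpha>0,$$
for fixed $h$, small $\epsilon$ and $1/\epsilon\le T\le e^{1/\epsilon}$. We have $\gamma=4/695$ for the car and $\gamma=8/3555$ for the car with two trailers. These values have not been optimized.

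### B. Nonholonomic integrator

Rotational symmetry allows an exact answer.

**Theorem 3.** *For the nonholonomic integrator there are constants $c,C,C_1$ such that, for all sufficiently small $\epsilon$, all $h\in(0,1]$ and all $T\ge C_1\epsilon^{-6/7}$,*
$$c\,\epsilon^{8/7}T\le J^{\rm NMPC}\le C\epsilon^{8/7}T.$$

The proof is in the Appendix. For these horizons, up to $T=e^{1/\epsilon}$, NMPC costs at least $c\,\epsilon^{-4/21}$ times as much as Algorithm 1.

### C. Discussion and comparison of methods

**Near-optimality.** On the horizons of Table I, the loss $(J^{\rm NMPC}-J^*)/T$ is not even $O(\epsilon^{4/3})$ for any of these robots. The fourth-order estimate for the deterministic law, used in Step B of [1], therefore has no horizon-uniform version for them. Matching the cost of NMPC does not certify that a method is nearly optimal.

**Limitations.**

1. The results are asymptotic and concern long stays at the goal. They do not contradict fixed-horizon estimates.
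2. For the car we have no matching upper bound. Scaling suggests that the true exponent is $2/m$, but we have not proved this.
3. Algorithm 1 shares its type of trigger with T-PFC, but its nominal is a unit-time transfer and its gain is zero. Theorem 2 is not a statement about the Riccati gain of [1].
4. Obstacles, input bounds, terminal costs and the quadrotor of [1] are not covered.

## VII. CONCLUSION

Under small additive noise and quadratic cost, full-horizon NMPC is polynomially suboptimal for holding a car, with any number of trailers, at its goal for a long time. Re-planning only after a cost overrun does better, without knowledge of the noise level. For the nonholonomic integrator the exponent of NMPC is exactly $8/7$. The exact exponent for the car remains open.

## APPENDIX

### Proof of Lemma 1

Let $x_1$ and $y$ be the abscissa and ordinate of the last axle, measured from their goal values. Then $x_1=p_1+O(|X|^2)$. Write $y^{(i)}$ for derivatives with respect to $x_1$ along the motion. We have $y^{(1)}=\tan\theta_k$, and each further derivative brings in the next of $\theta_{k-1},\dots,\theta_0,\phi$ with a nonzero coefficient. So $(x_1,y^{(0)},\dots,y^{(m-1)})$ are local coordinates, as in [8].

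Replace $y$ by $f(x_1)y$, where $f$ is a polynomial with $f(0)\ne0$. By Leibniz's rule, $f$ can be chosen so that $x_2:=y^{(m-1)}=\phi+O(|X|^2)$. The linear parts of the lower derivatives form a basis of the linear functions of $(p_2,\theta_0,\dots,\theta_k)$. Put
$$z_j=\sum_{i=0}^{j-2}(-1)^i\frac{(j-2)!}{(j-2-i)!}\,x_1^{\,j-2-i}y^{(m-2-i)}.$$
Its time derivative telescopes to (1). Its linear part is a nonzero multiple of that of $y^{(m-j)}$. Finally $v=\dot x=(I+O(|X|))u$, which gives (2). $\blacksquare$

### Proof of Proposition 1

**1. Nearly optimal paths of short duration.** Let $N(q)\le2$ and let $\rho$ be small. We construct a path from $q$ to $0$ of duration $O(\rho^{-4})$ and planar cost at most $U(q)+C\rho^{2/m}$, inside a fixed bounded set.

Start from a path of planar cost at most $U(q)+\rho$. Keep those excursions of $|x|$ above $\rho^2$ that reach $\rho$. Planar cost dominates both $\int|x||dx|$ and $\frac12\int|x|^2dt$. So there are $O(\rho^{-2})$ kept excursions, of total duration $O(\rho^{-4})$. Join them through the origin by radial segments of unit duration. The segments add $O(\rho^2)$ to the cost and to each $z_j$.

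On the discarded part, $|x|\le\rho$. Let its cost be $b$. It contributed $O(\rho)$ to each $z_j$ with $j\ge3$. Because
$$2x_2\,dx_1=d(x_1x_2)-x\wedge dx,$$
it contributed at most $b/2+O(\rho^2)$ in absolute value to $z_2$.

One turn around the circle $|x|=\rho$ at unit angular speed costs $2\pi\rho^2$ and changes $z_2$ by $\pm\pi\rho^2$. So $O(\rho^{-2})$ turns restore the lost contribution up to $O(\rho^2)$, at cost at most $b+O(\rho^2)$. They change the other $z_j$ by $O(\rho)$.

The resulting endpoint has norm $O(\rho)$. Steer it to $0$ in unit time at cost $O(\rho^{2/m})$. The whole path is bounded because its planar cost is bounded.

**2. The value function.** Now let $q,r,H$ be as in the proposition, with $\eta_0\le1$. Apply part 1 to $\delta_{1/r}q$ with $\rho=r^{m\nu}$, and dilate back. Along this path $|z|\le Cr^2$, so (2) gives
$$V_H(q)\le U(q)+C\big(r^2\rho^{2/m}+r^3+r^4\rho^{-4}\big)\le U(q)+Cr^{2+2\nu}.$$

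Fix an optimal plan $q(t)$. It has cost $O(r^2)$, so it stays within $O(r)$ of the goal. At some time it satisfies $|q(t)|^2\le Cr^2/H$, and there $U(q(t))\le Cr^{2+2\nu}$ by (4). Its planar cost is therefore at least $U(q)-Cr^{2+2\nu}$. Comparison with (2) yields
$$|V_H(q)-U(q)|+\int_0^H|z(t)|^2dt\le Cr^{2+2\nu}.\tag{11}$$
Since $|q|\ge r^m$ and $m\ge3$,
$$N'(q)^2\le C|q|^{2/(m-1)}\le Cr^{2-m+\nu}|q|.$$
Together with (4) and (11), this proves (5).

**3. A family of competitors.** By (11), $|z_m(t)|$ falls to $r^m/2$ by a time $\tau\le Cr^{2-2m+2\nu}<H$. By (1),
$$r^m/2\le Cr^2\sup_{[0,\tau]}|x_1|^{m-2}.$$
Thus $|x_1|$ reaches $2c_1r$, for a constant $c_1>0$ independent of $\eta_0$. Take $\eta_0\le c_1$. There is then a subinterval of $[0,\tau]$ on which $|x_1|$ goes from $c_1r$ to $2c_1r$ and stays between these values. Its duration is $O(1)$, by the cost bound.

Use (3) for the interval that $x_1$ crosses. Shift the initial $z$ by $\beta=(\beta_2,\dots,\beta_m)$. During the crossing, add $\mp\sum_j\beta_j\psi_j(x_1(t))$ to $x_2(t)$, with the sign that cancels the shift. The new path is affine in $\beta$, and it agrees with the old one after the crossing.

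The $\beta_j$-derivative of the state is bounded by $Cr^{1-j}$. The $\beta_j$-derivative of the state and input has $L^2$ norm at most $C(r^{1-j}+\sqrt\tau)$. Both bounds are at most $Cb_j$, where
$$b_j=r^{1-m+\nu}\quad(j<m),\qquad b_m=r^{1-m}.$$

Apply $\delta_a$ to the new path, and let $F(a,\beta)$ be its cost. For $|a-1|\le\frac12$ and $|\beta|\le Cr^m$, the path has supremum and $L^2$ norms $O(r)$, and its input has $L^2$ norm $O(r)$. Differentiating (2) gives
$$|\partial_{\beta_j}F|+|\partial_a\partial_{\beta_j}F|\le Crb_j,\qquad |\partial_{\beta_i}\partial_{\beta_j}F|\le Cb_ib_j.\tag{12}$$
Write $F(a,0)=a^2V_H(q)+R(a)$. Planar cost scales exactly, so (2) and (11) give
$$R(1)=0,\qquad |R'|+|R''|\le Cr^{2+2\nu}.\tag{13}$$

**4. Expansion.** Let $\xi_j$ denote the $z_j$ component of $\xi$. Choose $a$ by $a^m=1+\xi_m/z_m$, so that $\Phi(q+\xi)=a^2\Phi(q)$. Put $\Delta=|\xi||q|/r^m$.

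Starting at $q+\xi$, move the planar component straight to $ax$ at speed $|q|$. The distance is $O(\Delta)$. The cost and the change in $z$ are both $O(\Delta|q|)$. The state reached is $\delta_a(x,z+\beta)$, where
$$\beta_m=O(\Delta|q|),\qquad \beta_j=\xi_j-\frac{jz_j}{mz_m}\xi_m+O\big(\Delta|q|+\Delta|\xi|r^{-m}\big)\quad(j<m).$$
The displayed linear term is $O(\Delta)$. Also $|\beta|\le C|\xi|r^{2-m}\le Cr^m$, because $|z|+|q|^2\le Cr^2$.

Follow the competitor from there, truncated at the horizon. This gives
$$D_H(q+\xi)-D_H(q)\le(a^2-1)D_H(q)+R(a)+F(a,\beta)-F(a,0)+C\Delta|q|.$$

Expand the right side using (5), (12), (13) and
$$a-1=\frac{\xi_m}{mz_m}+O(|\xi|^2r^{-2m}).$$
The terms linear in $\xi$ define $\pi$, and their coefficients are $O(r^{2-2m+\nu}|q|)$. They are explicit functions of the optimal plan, so they can be chosen measurably. The other terms are bounded by a constant times
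$$r^{2-m}\Delta|q|+r^{2-m+\nu}\Delta|\xi|r^{-m}+r^{2-2m+2\nu}\Delta^2+r^{2-2m}\Delta^2|q|^2.$$
Since $r^m\le|q|\le Cr$, this is bounded by the remainder in (6). $\blacksquare$

### Proof of Theorem 3

In this proof $r=|x|$, and $H$ is the remaining horizon. Constants do not depend on $h$.

**1. Optimal plans.** Let $(p,\mu)$ be the costate and $\mathsf R$ the quarter turn. The minimum principle gives
$$u=-p-\mu\mathsf Rx,\qquad \dot p=-x+\mu\mathsf Ru,\qquad \dot\mu=-z,$$
with $p(H)=0$ and $\mu(H)=0$. In the frame rotating at rate $-\mu$, the position solves $\ddot\xi=(1-\mu^2)\xi$ with $\dot\xi(H)=0$. It therefore stays on a line.

Unless $x\equiv0$, it has no zero in $(0,H]$. A zero at $H$ forces $x\equiv0$. After an interior zero, replacing $(x,u)$ by $(-x,-u)$ would give an optimal plan with discontinuous control, contrary to the minimum principle. Thus
$$\ddot r=(1-\mu^2)r,\qquad \dot z=-\mu r^2,\qquad \dot\mu=-z,\qquad \dot r(H)=\mu(H)=0,$$
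$$|u|^2=\dot r^2+\mu^2r^2=r^2+z^2-E,\qquad E=r(H)^2+z(H)^2.\tag{14}$$

Since $\ddot\mu=r^2\mu$, the functions $\mu$ and $z$ have one common sign. By reflection we take them nonnegative, and hence nonincreasing. The radius is concave while $\mu>1$. It is convex and nonincreasing once $\mu\le1$. In particular, once $\dot r\le0$ it stays so.

Tails of optimal plans are optimal, so we state estimates at the initial time. A straight segment followed by a circle gives $V_H\le C(r^2+z+z^2)$. Also
$$EH\le2V_H,\qquad \mu z=\int_0^H(z^2+\mu^2r^2)\le2V_H.\tag{15}$$

If $x\not\equiv0$, then
$$\mu\le1+(2\pi z)^{2/3}.\tag{16}$$
Indeed, if $\mu=1+b$ with $b>0$, then $\mu^2-1\ge b$ for a time $b/(2z)$. By Sturm comparison, this time is at most $\pi/\sqrt b$.

**2. Three estimates.** There are constants $c_0\in(0,\frac12]$, $C_0$ and $H_0$ such that:

- **(a)** $\dot r\ge z/2$ if $0<z\le1$, $r\le c_0z^{2/3}$ and $H\ge C_0/z$.
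- **(b)** $\dot r\le2\mu z-c\min(r^{3/2},r)\mathbf 1_{H\ge1}$.
- **(c)** $\dot r\ge z/2-C((1+\mu)r+1/H)$ if $H\ge H_0$.

*Proof of (a).* By (15), $E\le z^2/8$, so $x\not\equiv0$. By (14) and (16), $|\dot r(t)|\ge z/2$ as long as $r(t)\le r$ and $z(t)\ge0.9z$. If $\dot r<0$, the radius would vanish within time $2r/z<H$. During that time $z$ falls by at most $Cc_0^3z$, which is less than $0.1z$. Such a zero is impossible.

*Proof of (b).* If $\dot r>0$, then $\mu>1$ and (14) gives $\dot r\le z$. So $\dot r\le\mu z$ always.

Let $H\ge1$, $I_0=\int r^2$ and $I_1=\int\dot r^2$. Integrating the equations gives
$$-r\dot r=I_1+\int(1-\mu^2)r^2,\qquad \mu z-r\dot r\ge I_0+I_1\ge r^2\tanh1.$$
This settles $r\ge1$.

For $0<r\le1$, it suffices to show that $\mu z$ and $-\dot r$ cannot both be below $br^{3/2}$, for a small constant $b$. Suppose they are. Then $I_0\le2br^{3/2}$. If $\mu>1$, (16) gives $\mu^2-1\le Cr$. In either case $I_1\le Cbr^{5/2}$.

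Hence $r(t)^2$ varies by at most $2\sqrt{I_0I_1}\le r^2/2$. The bound on $I_0$ now gives $H\le4br^{-1/2}$. As $\mu\le zH$, we get $\mu^2\le4b^2r\le1/2$. Then $-r\dot r\ge I_0/2\ge r^2/4$, a contradiction.

*Proof of (c).* For $H\ge H_0$,
$$B:=\sqrt{2V_H/H}\le r+z/4+C/H.$$
If $\dot r\ge0$, then (14) and (15) give $z\le\dot r+\mu r+B$, which suffices.

If $\dot r<0$, then $r(t)\le r$ and $z(t)\ge z-\mu r^2t$. So
$$\mu=\int_0^Hz(t)\,dt\ge\frac z2\min\Big(H,\frac z{\mu r^2}\Big).$$
It follows that $z\le\sqrt2B$ or $z\le\sqrt2\mu r$. Now use $\dot r\ge-r-z$. The case $z=0$ follows from this last inequality alone.

**3. Lower bound.** Put $s=\epsilon^{6/7}$ and $\rho=c_0s^{2/3}$. Take a multiple $L$ of $h$ in $[s^{-1/3},s^{-1/3}+1]$, so that $\epsilon\sqrt L\asymp s$. Consider a window of length $3L$ in $[0,T/2]$ that starts at a sampling time, and restart the clock and $W=(W^x,W^z)$ there.

Let $e_n$ be a unit vector along the nominal final position of step $n$. Then $\beta=\int e\cdot dW^x$ is a Brownian motion. Let $\sigma$ be the initial sign of $z$, taken as $1$ at zero. For a large constant $K$, with conditional probability at least $c$,
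$$|\epsilon W|,\ |\epsilon\beta|\le Ks\ \text{ on }[0,3L],\qquad \sigma\epsilon W^z\ge4s\ \text{ on }[L,3L].$$

Suppose that on this event the window costs less than $c_0^2s/8$. The cost bounds $\int|x\wedge u|$, so $3s\le|z|\le1/2$ on $[L,3L]$. The nominal paths there satisfy $s\le|z|\le1$. Estimate (a) and convexity of the norm give
$$r_{n+1}\ge\min(\rho,\ r_n+sh/2)+\epsilon\,\Delta\beta_n.$$
By induction, $r_n\ge\min(\rho,s(t_n-L)/2)-2Ks$.

Thus $|x|\ge\rho-4Ks\ge\rho/2$ on $[2L,3L]$. This costs at least $L\rho^2/8\ge c_0^2s/8$, a contradiction. Summing over windows gives
$$J^{\rm NMPC}\ge csT/L\ge c\,\epsilon^{8/7}T.$$

**4. Upper bound.** Evaluate $r$ and $z=|z|$ on the successive nominal paths. Put
$$S=\mathbb E\int_0^T(r^2+z^2)\,dt,\qquad P=\epsilon^2(T+S),\qquad \Lambda=\frac{r^3}3+\frac{3z^2}2.$$
By (b), along plans,
$$\dot\Lambda\le-\mu r^2z-c\min(r^{7/2},r^3)\mathbf 1_{H\ge1}.$$
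Induction over the steps shows that all moments are finite, so $S<\infty$.

Let $w_n$ be the integral of $r^2+z^2$ over step $n$. By (14), it bounds the control energy of that step. The deviation from the nominal path is conditionally centered Gaussian, with variance at most $C\epsilon^2(h+w_n)$. Consequently $J^{\rm NMPC}\le C(S+P)$.

At the end of a step, this deviation raises the expectations of $\Lambda$ and of $-r|z|$ by at most $C\epsilon^2(h+w_n)$. For $\Lambda$, use Taylor's formula and $hr\le C(h+w_n)$. For $-r|z|$, bound $|x||z|$ below by $(e_n\cdot x)(\pm z)$, with the nominal sign. Summing over steps,
$$\sup_t\mathbb E\Lambda+\mathbb E\int_0^T\mu r^2z+\mathbb E\int_0^{T-1}\min(r^{7/2},r^3)\le CP.$$

Put $a=\epsilon^{4/7}$ and $M=a^{-3/2}$. Splitting at $r=a$ gives
$$\mathbb E\int_0^T(r^2+r^3)\le C(a^2T+MP),\qquad \sup_t\mathbb E(r^2+z^2)\le C(a^2+MP).$$

By (16) and (14),
$$\mu^2r^2\le C(r^2+\mu r^2z),\qquad \mu r^3\le r^3+\mu r^2z.$$
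Together with (c), these give, for $H\ge H_0$,
$$\frac d{dt}(rz)\ge\frac{z^2}4-C\big(r^2+r^3+\mu r^2z+H^{-2}\big).$$
Integrate up to the last sampling time before $T-M$. On the remaining interval use $\mathbb Ez^2\le CP$. The result is
$$S\le C(a^2T+MP+1/M).$$
Finally, $MP=a^2(T+S)$ and $1/M\le a^2T$. For small $\epsilon$ we conclude that $S\le Ca^2T$, and hence $J^{\rm NMPC}\le C\epsilon^{8/7}T$. $\blacksquare$
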